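# Where PPO-Clip stops: a 3/4 law for the samples on the clip boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

PPO-Clip has the gradient of a Kullback–Leibler surrogate whose per-sample coefficient jumps at the clip boundary. This identity sets the boundary itself aside as a null set. We ask how many samples the inner loop leaves there. We work in the limit of small clip radius and step size, with $n$ samples, $p\ge n^{1+\delta}$ Gaussian score coordinates, and advantages that have a positive density at zero. The inner loop then stops with $n^{3/4+o(1)}$ samples exactly on the boundary. The number of samples not yet killed for good at time $t$ decays as $t^{-1/4}$, and the final ratios accumulate at the boundary with a square-root law. When the step in the coefficient is replaced by a linear ramp, the exponent $1/4$ becomes $3/16$. These are the persistence exponents of integrated Brownian motion and of the Gaussian power series.

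## 1 Introduction

Proximal Policy Optimization [1] takes many gradient steps on each rollout and switches off a sample once its importance ratio has moved far enough. Colletti and Holzinger [2] express this rule as a KL penalty with a per-sample coefficient, and propose the shape of that coefficient as a design choice. Their identity excludes the parameters at which a ratio lies on the clip boundary, a set of measure zero. An optimiser, however, can be attracted to a null set. A killed sample keeps moving under the gradients of the other samples. If they push it back to the boundary, its own gradient holds it there.

Earlier work does not measure this effect. Convergence analyses of PPO bound the influence of clipping by the distance between policies [3, 4]. Huang et al. [5] read the clipped surrogate as a hinge loss, so that boundary samples correspond to points on the margin. The closest counting result is support vector proliferation [6, 7]. With isotropic Gaussian features and $p\gg n\log n$, the *minimum-norm* solution has all $n$ points on the margin. A vanishing regulariser steers hinge-loss training to that solution [8], but the inner loop of PPO has none. George et al. [9] observe points switching on and off during hinge-loss training. Franz et al. [10] find power laws near the kink, by numerical and replica methods, in a phase where the constraints cannot all be met. We know of no earlier count of the boundary samples selected by the unregularised dynamics in the regime studied here.

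We show that the count is $n^{3/4+o(1)}$. A sample ends on the boundary essentially when the net push it has yet to receive from the others is negative at all times. Samples with small advantages finish last, which spreads this push over many time scales. For PPO-Clip it is approximated by a time-inverted integrated Brownian motion. For a ramp it is approximated by a different Gaussian process, so the **shape of the coefficient** changes the exponent.

The main difficulty is that boundary samples push on one another. The typical effect is small, but we are counting a polynomially rare event, and the exceptional samples could dominate the count. We prove that being exceptional at one time scale is nearly independent of the push at later scales. This allows $p$ to exceed $n$ by an arbitrarily small power.

Section 2 recalls the coefficient and two persistence theorems. Section 3 derives the flow and proves the boundary law. Sections 4 and 5 discuss its scope, and the appendices prove three lemmas.

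## 2 Background

### 2.1 The per-sample coefficient

Index the samples of a rollout by $i=1,\dots,n$. Let $w_i=\pi_{\theta'}(a_i\mid s_i)/\pi_\theta(a_i\mid s_i)$, let $\hat A_i\ne0$ be the advantage estimate, and put
$$u_i=\operatorname{sign}(\hat A_i)\,\frac{w_i-1}{\epsilon},\qquad \lambda_i=|\hat A_i|.$$
A sample is *killed* when $u_i>1$ and is *on the boundary* when $u_i=1$. The template of [2] is $\sum_i[w_i\hat A_i+\beta_i\log\pi_{\theta'}(a_i\mid s_i)]$. With the detached coefficient $\beta_i=-(1-\chi(u_i))w_i\hat A_i$, its gradient is $\sum_i\chi(u_i)\hat A_i\nabla w_i$. We study two shapes $\chi$, and attach a kernel $k$ and an exponent $\kappa$ to each.

| Shape | $\chi(u)$ | $k(x)$ | $\kappa$ |
|---|---|---|---|
| Step (PPO-Clip) | $\mathbf 1\{u\le1\}$ | $(1-x)_+$ | $1/4$ |
| Ramp | $\min\{1,(1-u)_+\}$ | $e^{-x}$ | $3/16$ |

The ramp is the member of the linear family suggested in [2] that starts at $w=1$.

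### 2.2 Persistence probabilities

Let $B$ be a Brownian motion and $W(t)=\int_0^\infty k(xt)\,dB(x)$. For both shapes,
$$\mathbb P\bigl(W\le0\text{ on }[S,SL]\bigr)=L^{-\kappa+o(1)}\qquad(L\to\infty),\tag{1}$$
where the left side does not depend on $S$, by scaling. This restates two known theorems.

**Step.** Here $W(t)=tI(1/t)$ with $I(x)=\int_0^xB$. Results of Goldman, Sinai, and Isozaki and Watanabe give $\mathbb P(I\le1\text{ on }[0,L])\asymp L^{-1/4}$; see [11, (3.2)]. The probability $\mathbb P(I\le0\text{ on }[1,L])$ has the same order. The upper bound follows from Slepian's inequality. The lower bound follows from the Markov property on $\{B(1)\le0,\ I(1)\le-1\}$.

**Ramp.** After normalising variances, $W(t)$ has the law of the power series with independent standard Gaussian coefficients, evaluated at $(t-1)/(t+1)$. Both processes have correlation $2\sqrt{tt'}/(t+t')$. The series has no zero in $[-1+2x,1-2x]$ with probability asymptotic to a constant times $x^{3/8}$ as $x\downarrow0$ [12]. This gives (1) with $L\sim x^{-2}$. The exponent was introduced in [13] and also computed in [14].

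## 3 The boundary law

### 3.1 The inner loop as a flow

Let $z_i=\operatorname{sign}(\hat A_i)\nabla_\theta\log\pi_\theta(a_i\mid s_i)$ and $K_{ij}=\langle z_i,z_j\rangle$. Consider the system
$$u=K\alpha,\qquad \dot\alpha=v,\qquad v_i=\lambda_i\chi(u_i),\qquad \alpha(0)=0.\tag{2}$$
For the step, $v_i$ may take any value in $[0,\lambda_i]$ when $u_i=1$. This is a convex subgradient flow [15].

Suppose $K$ is positive definite. Because $\chi$ is non-increasing, the difference $\Delta=u-u'$ of two solutions satisfies $\frac d{dt}\Delta^\top K^{-1}\Delta=2\langle\Delta,v-v'\rangle\le0$. The solution is therefore unique. Comparing it with its time shifts shows that $v^\top Kv$ is non-increasing outside a null set of times.

**Proposition 1.** *Fix a batch with $K$ positive definite and a continuously differentiable policy. Run gradient ascent on minibatch sums with step size $\eta\epsilon$, visiting each sample once per epoch. As $\epsilon,\eta\to0$, the normalised ratios after $\lfloor t/\eta\rfloor$ epochs converge to $u(t)$, locally uniformly in $t$.*

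*Proof.* Put $\vartheta=(\theta'-\theta)/\epsilon$. Uniformly for bounded $\vartheta$, we have $u_i=\langle z_i,\vartheta\rangle+o(1)$, and a visit to $i$ adds $\eta\lambda_i\chi(u_i)(z_i+o(1))$ to $\vartheta$. Let $\alpha_i$ be the running sum of $\eta\lambda_i\chi(u_i)$, interpolated between epochs. Its slope lies in $[0,\lambda_i]$, so these paths are precompact, and every limit satisfies $u=K\alpha$. A limit also satisfies $\dot\alpha_i=\lambda_i\chi(u_i)$ wherever $\chi$ is continuous at $u_i$. It is thus the solution of (2). ∎

### 3.2 The rollout model

Fix $\delta>0$ and let $n\to\infty$ with $n^{1+\delta}\le p\le n^{1/\delta}$. We make two assumptions.

**(H1)** $K=ZZ^\top+D$. Here $Z$ is $n\times p$ with independent $N(0,1/p)$ entries, and $D$ is deterministic and symmetric with $|D_{ij}|\le n^{o(1)}/p$.

**(H2)** The rates $\lambda_1\le\dots\le\lambda_n$ are deterministic, and
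$$|n\lambda_j-j|\le n^{o(1)}\bigl(\sqrt j+j^2/n\bigr),\qquad \min\{\lambda_1,\lambda_2-\lambda_1\}\ge n^{-1-o(1)}.$$
Since the rates are ordered, this implies $\lambda_j=n^{o(1)}j/n$ uniformly in $j$.

For an example, draw independent samples from a two-action logistic policy at $\theta=0$, with standard Gaussian observations in $\mathbb R^{p+r}$ and $r$ fixed. Let the advantage depend on the action, the first $r$ coordinates and independent noise. Suppose $|\hat A|$ has all moments and a density that is positive and Lipschitz near zero. Condition on the actions, the advantages and those $r$ coordinates. Standard bounds for uniform order statistics then give (H1) and (H2) with probability tending to one, after constant rescalings of $K$ and $\lambda$ that only change the unit of time.

**Notation.** A quantity is *negligible* if it is smaller than every power of $n$. We write $U\prec V$ if $\mathbb P(|U|>n^\nu V)$ is negligible for each $\nu>0$, uniformly in all indices. Polynomially many such bounds hold simultaneously, and we discard events of negligible probability without comment. A *scale* is a power of two in $[1,n]$. Put
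$$E=K-\mathrm{Id},\qquad \rho=\sqrt{n/p},\qquad \sigma(t)=\rho/\sqrt t,\qquad \zeta=n^{-\delta/20}.$$

We use two Gaussian facts. Any $m$ rows of $Z$ have singular values within $(\sqrt m+x)/\sqrt p$ of $1$, except with probability $2e^{-x^2/2}$ [16]. A union bound with $x=\sqrt m\log n$ gives
$$\|E_{IJ}\|\prec\sqrt{(|I|+|J|)/p}\quad\text{simultaneously for all index sets }I,J.\tag{3}$$
Next, let $g$ be Gaussian with $\|\mathbb Eg\|\le\varsigma$ and covariance at most $\varsigma^2\mathrm{Id}$. For a path $y$ independent of $g$, Minkowski's and Markov's inequalities give
$$\int|\langle g,y(t)\rangle|\,dt\prec\varsigma\int\|y(t)\|\,dt.\tag{4}$$

### 3.3 Drift of a killed sample

When $K=\mathrm{Id}$, the solution of (2) is $\alpha_j^0(t)=1-k(\lambda_jt)$. Its velocity satisfies $v_j^0\le e\lambda_je^{-\lambda_jt}$, so $\|v^0(t)\|\prec\sqrt n\,t^{-3/2}$. Appendix A compares the true flow with this one.

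**Lemma 1.** *The flow converges, with $u_i(\infty)\ge1$ for every $i$. Moreover:*

*(a) $\sup_{i,t}\bigl(|\alpha_i-\alpha_i^0|+|u_i-\alpha_i^0|\bigr)\prec\rho$.*

*(b) $\int_T^\infty\|v-v^0\|\,dt\prec\sqrt{\rho n/T}$ for $1\le T\le n$.*

Define the final *depth* of a sample, the set of *live* samples, and the remaining *drift* by
$$d_i=u_i(\infty)-1,\qquad \mathcal L(T)=\Bigl\{i:\inf_{t\ge T}u_i(t)\le1\Bigr\},\qquad Y_i(t)=\int_t^\infty(Ev)_i.$$
Then $u_i(\infty)-u_i(t)=\int_t^\infty v_i+Y_i(t)$. If $d_i>0$, there is a last time $\bar t_i$ with $u_i=1$, after which $v_i=0$. Hence
$$Y_i(t)\le d_i+1-u_i(t)\ \text{ for all }t,\qquad d_i=Y_i(\bar t_i)\ \text{ if }d_i>0.\tag{5}$$

The term $1-u_i$ is controlled by the oscillation of the drift:
$$1-u_i(t)\le\operatorname{osc}_{[t-h,t]}Y_i+2e^{-\lambda_ih/2}.\tag{6}$$
To see this, put $y=1-\alpha_i-\max_{[t-h,t]}(E\alpha)_i$. On that interval $y$ is non-increasing and $y\le1-u_i\le y+\operatorname{osc}Y_i$. Lemma 1(a) gives $u_i\ge-1$. Thus $y\le2$, and $\dot y\le-\lambda_iy/2$ whenever $y>0$, which proves (6).

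We approximate $Y_i$ by
$$Y_i^0(t)=\int_t^\infty(Ev^0)_i=\sum_jE_{ij}k(\lambda_jt).$$
Condition on the matrix $Z_{-i}$ of all rows except row $i$. It satisfies $\|Z_{-i}Z_{-i}^\top-\mathrm{Id}\|\le3\rho$. On an extended probability space we can therefore write
$$(E_{ij})_{j\ne i}=\sqrt{(1-3\rho)/p}\;G+N.\tag{7}$$
Here $G$ is standard Gaussian and independent of $(Z_{-i},N)$. Given $Z_{-i}$, the vector $N$ is Gaussian with mean $(D_{ij})_{j\ne i}$ and covariance at most $(6\rho/p)\mathrm{Id}$. Add an independent coordinate $G_i$ and put
$$X_i(t)=p^{-1/2}\sum_{j=1}^nG_jk(\lambda_jt).$$
Fix $\gamma>0$. From (4) and $E_{ii}\prec p^{-1/2}$ we obtain
$$\sup_{t\ge T}|Y_i^0|\prec\sigma(T),\qquad \operatorname{osc}_{[T,(1+n^{-\gamma})T]}Y_i^0\prec n^{-\gamma}\sigma(T),\tag{8}$$
$$\sup_{t\ge T}|Y_i^0-X_i|\prec\sqrt\rho\,\sigma(T)+p^{-1/2}k(\lambda_iT).\tag{9}$$
A union bound over a fine grid makes these simultaneous in $i$ and $T\in[1,n]$.

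The next lemma, proved in Appendix B, transfers (1) to $X_i$. An interval $[S,T]$ with $S>T$ imposes no condition. We write $t_*=\frac12(\lambda_1^{-1}+\lambda_2^{-1})=n^{1+o(1)}$.

**Lemma 2.** *Fix $c>0$ and $\gamma\in(0,1/2)$.*

*(a) For $S\ge1$ and $T\le n$, $\ \mathbb P(X_i\le n^{-c}\sigma\text{ on }[S,T])\le n^{o(1)}(S/T)^\kappa$.*

*(b) Suppose that $n^\gamma\le T\le n^{1-\gamma}$, or that the shape is the step and $T=t_*$. Then $\mathbb P(X_i\le-n^{-c}\sigma\text{ on }[n^\gamma,T])\ge n^{-o(1)}(n^\gamma/T)^\kappa$.*

It remains to handle the samples for which $Y_i^0$ is a poor approximation. Put $R_i(S)=\sup_{t\ge S}|Y_i-Y_i^0|$, and call $i$ *bad at scale $S$* if $R_i(S)>\zeta\sigma(S)$. Let $\ell(S)=\mathbb E|\mathcal L(S)|+n/S$. Appendix C shows that the bad samples are few compared with the live ones, and are no more likely than others to persist afterwards.

**Lemma 3.** *Fix $c>0$. For every scale $S$, every $S'\ge S$ and every $T\le n$,*
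$$\sum_i\mathbb P\bigl(i\text{ is bad at }S,\ X_i\le n^{-c}\sigma\text{ on }[S',T]\bigr)\le n^{o(1)}\zeta\,\ell(S)\,(S'/T)^\kappa.$$

### 3.4 Counting the boundary

**Theorem 1 (Boundary law).** *Assume (H1) and (H2), and fix $\tau\in(0,1)$. Let $\kappa=1/4$ for the step and $\kappa=3/16$ for the ramp. With probability tending to one,*
$$|\mathcal L(n^\tau)|=n^{1-\kappa\tau+o(1)},\qquad \#\{i:d_i\le\rho n^{-\tau/2}\}=n^{1-\kappa\tau+o(1)}.\tag{10}$$
*For the step, the flow also stops in finite time, and*
$$\#\{i:d_i=0\}=n^{3/4+o(1)}.\tag{11}$$

*Proof.* Fix an arbitrarily small $\gamma\le\min\{\delta/100,(1-\tau)/2\}$.

*Upper bounds.* For a scale $T$, let $\mathcal U(T)=\mathcal L(T)\cup\{i:d_i\le\sigma(T)\}$. Let $S_i$ be the largest of $1$, $1/\lambda_i$, and the scales $S\le T$ at which $i$ is bad. We claim that every $i\in\mathcal U(T)$ satisfies
$$X_i(t)\le n^{-\gamma/2}\sigma(t)\qquad\text{for }n^{2\gamma}S_i\le t\le n^{-2\gamma}T.\tag{12}$$

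Take $t$ in this range. Then $i$ is not bad at $T$, so (5) and (8) give $d_i\prec\sigma(T)\le n^{-\gamma}\sigma(t)$. Nor is $i$ bad at the scale in $(t/4,t/2]$, so $R_i(t/2)\le2\zeta\sigma(t)$. Apply (6) with $h=n^{-\gamma}t$, for which $\lambda_ih\ge n^\gamma$. With (8), this gives $(1-u_i(t))_+\prec n^{-\gamma}\sigma(t)$. By (5), the same bound holds for $Y_i(t)_+$. The bound on $R_i$ and (9) transfer it to $X_i(t)_+$, which proves (12).

Now sum over the possible values of $S_i$. For $S_i=\max\{1,1/\lambda_i\}$, use Lemma 2(a) and $\sum_i\max\{1,1/\lambda_i\}^\kappa\le n^{1+o(1)}$. For the other values, use Lemma 3. Since $4\kappa\le1$, we get
$$\mathbb E|\mathcal U(T)|\le n^{2\gamma}T^{-\kappa}\Bigl(n+\zeta\sum_{\text{scales }S}S^\kappa\ell(S)\Bigr).$$
Thus $M=\max_SS^\kappa\ell(S)$ satisfies $M\le2n^{1+2\gamma}+n^{2\gamma}\zeta(1+\log_2n)M$. The coefficient of $M$ on the right tends to zero. As $\gamma$ is arbitrary,
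$$\ell(T)+\mathbb E|\mathcal U(T)|\le n^{1+o(1)}T^{-\kappa}.\tag{13}$$
Markov's inequality gives all three upper bounds. For (10), take the largest scale not exceeding $n^\tau$. For (11), take the largest scale.

*Lower bounds.* Let $T=n^{\tau+\gamma}$ for (10), and $T=t_*$ for (11). In the second case, estimates stated up to time $n$ are applied at $\min\{T,n\}$, at a cost of $n^{o(1)}$.

Let $I$ consist of the $\lceil n^{1-2\gamma}\rceil$ indices that follow $n^{1-\gamma}/2$. For $i\in I$ we have $\lambda_i\sim n^{-\gamma}/2$, so Lemma 1(a) gives $u_i<1$ on $[0,n^\gamma]$. Define
$$\hat Y_i(t)=\sum_{j\notin I}E_{ij}k(\lambda_jt),\qquad \mathcal C=\{i\in I:\hat Y_i\le-n^{-\gamma/4}\sigma\text{ on }[n^\gamma,T]\}.$$
We have $\|v_I^0(t)\|=O(n^{(1-\gamma)/2}t^{-3/2})$. Hence (4) and (9) give, uniformly on $[n^\gamma,T]$,
$$|\hat Y_i-Y_i^0|+|\hat Y_i-X_i|\prec n^{-\gamma/2}\sigma.\tag{14}$$

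Given the rows of $Z$ outside $I$, the events $\{i\in\mathcal C\}$ are independent. Repeat the decomposition (7) under this conditioning, adding independent coordinates $G_j$ for $j\in I$. This couples $\hat Y_i$ to a copy of $X_i$ with the error (14). By Lemma 2, each event has conditional probability $n^{o(1)}(n^\gamma/T)^\kappa$. Chernoff's bound then gives
$$n^{1-2\gamma}T^{-\kappa}\le|\mathcal C|\le nT^{-\kappa}.$$

By (14), members of $\mathcal C$ have $X_i\le0$ on $[n^\gamma,T]$. By Lemma 3 and (13), the expected number of them that are bad at some scale $S\le T$ is at most $\zeta n^{1+\gamma}T^{-\kappa}$. With probability tending to one, the remaining set $\mathcal C'$ therefore contains at least half of $\mathcal C$.

Every $i\in\mathcal C'$ has $Y_i<0$ on $[n^\gamma,T]$. By (5),
$$d_i=0\quad\text{or}\quad\bar t_i>T.\tag{15}$$
In both cases $i\in\mathcal L(T)$, and $d_i\prec\sigma(T)$ by (5) and (8). For $T=n^{\tau+\gamma}$, both sets in (10) thus have at least $n^{1-\kappa\tau-3\gamma}$ elements. This proves (10).

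*Exact landing.* Take the step and $T=t_*$, so that $|\mathcal C'|\ge n^{3/4-3\gamma}$. We show that the second alternative in (15) is rare. Since $\hat Y_i(t_*)=E_{i1}(1-\lambda_1t_*)$, every $i\in\mathcal C$ satisfies $E_{i1}\le-n^{-\gamma}p^{-1/2}$.

The interval $(1/\lambda_2,t_*)$ has length $n^{1+o(1)}$, and on it $v^0=\lambda_1e_1$. Lemma 1(b) and the monotonicity of $v^\top Kv$ give
$$\|v(t)\|\le(1+n^{-\delta/5})\lambda_1<\lambda_2\qquad\text{for almost every }t\ge t_*.$$
Consequently $u_j\ge1$ for all $j\ge2$ from time $t_*$ on. The flow stops at the first time $t_e$ with $u_1=1$, and Lemma 1(a) gives $t_*<t_e<2/\lambda_1$.

Let $y=v-v_1e_1$. After $t_*$ we have $v_j\dot u_j=0$ almost everywhere for $j\ge2$. Thus $\|y\|^2=-\langle y,Ev\rangle$, and $\|y\|\prec\rho\lambda_1$. The support of $y$ lies in $\mathcal L(t_*)$. By (3) and (13), with probability tending to one,
$$\|(Ey(t))_{\mathcal C}\|\le H:=n^\gamma\rho\lambda_1\sqrt{n^{3/4}/p}\qquad\text{for almost every }t\ge t_*.$$
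On $[t_*,t_e]$ we have $Y_i(t)=\lambda_1E_{i1}(t_e-t)+\int_t^{t_e}(Ey)_i$. If $i\in\mathcal C'$ and $d_i>0$, then (5) and (15) force
$$\frac1{t_e-\bar t_i}\int_{\bar t_i}^{t_e}|(Ey)_i|>\lambda_1n^{-\gamma}p^{-1/2}.\tag{16}$$

The intervals in (16) may be arbitrarily short, so we use the randomness of $t_e$. Let $\mathcal F$ be generated by all entries of $K$ except $K_{11}$. The component of row $1$ of $Z$ orthogonal to the other rows adds an independent $\chi^2_{p-n+1}/p$ variable to $K_{11}$. Hence $K_{11}$ has conditional density at most $p$ given $\mathcal F$.

Let $\tilde\alpha$ solve (2) with the rule for sample $1$ replaced by $\tilde v_1\equiv\lambda_1$. This flow is $\mathcal F$-measurable and agrees with $\alpha$ until $t_e$. Define $f(t)=(E(\tilde v(t)-\lambda_1e_1))_{\mathcal C}$ when $t\in[t_*,2/\lambda_1]$ and this vector has norm at most $H$. Put $f(t)=0$ otherwise. Then $f$ is $\mathcal F$-measurable too.

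Write $f_i^*(t)$ for the supremum of the averages of $|f_i|$ over intervals containing $t$. The Fefferman–Stein inequality [17] states that, for $1<q<\infty$,
$$\Bigl\|\bigl(\textstyle\sum_i(f_i^*)^2\bigr)^{1/2}\Bigr\|_{L^q}\le C_q\Bigl\|\bigl(\textstyle\sum_if_i^2\bigr)^{1/2}\Bigr\|_{L^q},$$
with $C_q$ depending only on $q$. Since $q$ is arbitrary, the set
$$\mathcal T=\Bigl\{t\in[t_*,2/\lambda_1]:\sum_if_i^*(t)^2>n^{2\gamma}H^2\Bigr\}$$
has negligible Lebesgue measure.

The equation $u_1(t_e)=1$ reads $K_{11}=\Gamma(t_e)$, where
$$\Gamma(t)=\frac{1-\sum_{j\ge2}K_{1j}\tilde\alpha_j(t)}{\lambda_1t}.$$
This function is $\mathcal F$-measurable. Its Lipschitz constant on $[t_*,2/\lambda_1]$ is polynomial in $n$, because $0\le\tilde v_j\le\lambda_j$. So $\Gamma(\mathcal T)$ has negligible measure, and $t_e\in\mathcal T$ has negligible probability.

When $t_e\notin\mathcal T$, at most $n^{4\gamma}pH^2/\lambda_1^2=\rho^2n^{3/4+6\gamma}$ indices satisfy (16). This is $o(|\mathcal C'|)$. All other members of $\mathcal C'$ have $d_i=0$, which proves (11). ∎

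### 3.5 Interpretation

Under PPO-Clip, a sample that has never reached the boundary by time $t$ has $\alpha_i=\lambda_it$. By Lemma 1(a), there are only $O(n/t)$ such samples at $t=n^\tau$. The live set has size $n^{1+o(1)}t^{-1/4}$. Almost every live sample has therefore reached the boundary already, without leaving it for good.

The second formula in (10) describes the final ratios. With $x=n^{-\tau/2}$, the fraction of samples of depth at most $x\rho$ is $x^{1/2+o(1)}$ for the step and $x^{3/8+o(1)}$ for the ramp. A bounded density at scale $\rho$ would give $O(x)$. Both shapes concentrate samples at the boundary, and the continuous shape concentrates them more strongly.

## 4 Discussion

Theorem 1 is consistent with the identity of [2], which applies to every discrete iterate that misses the boundary. The flow (2) describes the average of those iterates. On the boundary, their averaged coefficient is the fraction $1-v_i/\lambda_i$ of $-w_i\hat A_i$. That fraction is determined by the rest of the batch, and cannot be read off from $(w_i,\hat A_i)$.

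The theorem also separates the inner loop from a natural idealisation of it. For $D=0$, the smallest update that maximises the limiting surrogate puts all $n$ samples on the boundary [7]. The inner loop reaches the same surrogate value with a vanishing fraction there.

The result is asymptotic, and we report no experiments. The clip radius and the step size tend to zero before $n$ grows. The optimiser is plain gradient ascent, and the scores are isotropic apart from the term $D$. Assumption (H2) excludes advantages whose magnitudes take only a few values. For the ramp, (13) bounds the exact boundary count by $n^{13/16+o(1)}$, but we have proved matching lower bounds only at the positive depths in (10).

## 5 Future work

**Intermediate shapes.** A ramp that starts inside the trust region has a kernel that is first linear and then exponential. We do not know its persistence exponent, or whether that exponent moves monotonically from $1/4$ to $3/16$ as the ramp widens.

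**Proportional dimension.** The proof uses $p\ge n^{1+\delta}$ to absorb factors of $n^{o(1)}$. Whether the exponent $3/4$ survives when $p/n$ is a large constant remains open.

## A Comparison with the free flow: proof of Lemma 1

We begin with two deterministic bounds, valid for symmetric matrices within $1/2$ of the identity in operator norm.

**Stability.** Let $\alpha^\circ$ be the flow for a second matrix $K^\circ$, and put $\Delta=u-u^\circ$. Then $\dot\Delta=K(v-v^\circ)+(K-K^\circ)v^\circ$ and $\langle\Delta,v-v^\circ\rangle\le0$. Hence
$$\tfrac12\tfrac d{dt}\Delta^\top K^{-1}\Delta\le\Delta^\top K^{-1}(K-K^\circ)v^\circ.$$
Since also $K(\alpha-\alpha^\circ)=\Delta-(K-K^\circ)\alpha^\circ$, there is an absolute constant $C$ with
$$\sup_t\bigl(\|u-u^\circ\|+\|\alpha-\alpha^\circ\|\bigr)\le C\int_0^\infty\|(K-K^\circ)v^\circ\|.\tag{17}$$

**Length.** Put $\phi(u)=\int_u^\infty\chi$ and $\Psi=\sum_j\lambda_j\phi(u_j)$. The $j$th term has derivative $-v_j\dot u_j$ almost everywhere, because $\dot u_j=0$ almost everywhere on $\{u_j=1\}$. Thus $\dot\Psi=-v^\top Kv\le-\|v\|^2/2$. The inequality $\phi(u)\le\chi(u)(1-u)$ gives
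$$\tfrac12\tfrac d{dt}(u-\mathbf 1)^\top K^{-1}(u-\mathbf 1)\le-\Psi.$$
It follows that $\Psi(t)\le n/t$ and $\|u-\mathbf 1\|^2\le3n$. The second bound implies $\Psi\le\sqrt{3n}\,\|v\|^2/\lambda_1$, so $\dot\Psi\le-\Psi/n^2$ for large $n$.

By Cauchy–Schwarz, $\int_T^{2T}\|v\|\le\sqrt{2T\Psi(T)}$. Sum over dyadic $T$, and use $\|v\|\le\|\lambda\|$ on $[0,1]$, to obtain
$$\int_0^\infty\|v\|\le n^{1/2+o(1)}.\tag{18}$$
The contribution of $t\ge n^3$ is negligible. In particular the flow converges, and $\Psi\to0$ gives $u_i(\infty)\ge1$.

**Part (a).** We leave one sample out, as in [18]. Obtain $K^\circ$ by replacing row and column $i$ of $K$ with those of the identity. Then $u_i^\circ=\alpha_i^\circ=\alpha_i^0$, and $v^\circ$ is determined by $Z_{-i}$. Moreover,
$$\|(K-K^\circ)v^\circ\|\le\|E\|v_i^\circ+\Bigl|\sum_{j\ne i}E_{ij}v_j^\circ\Bigr|.$$
By (3), (4) and (18), the integral of the right side is $\prec\rho$. Now apply (17).

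**Part (b).** This step uses only (a) and $\|E\|\prec\rho$. Fix $\nu>0$ and $1\le T\le n^3$. Call $j$ *slow at $T$* if $\lambda_jT\le n^\nu$, and *fast* otherwise. There are at most $n^{1+\nu+o(1)}/T$ slow indices. Let $\rho'\prec\rho$ denote the supremum in (a).

For the ramp, $|v_j-v_j^0|\le\lambda_j\rho'$. For the step, $v_j=v_j^0=\lambda_j$ before time $(1-\rho')/\lambda_j$. After that time, each velocity is at most $\lambda_j$ and has integral at most $2\rho'$. In both cases,
$$\sum_{j\text{ slow}}\int_T^{2T}|v_j-v_j^0|^2\prec\rho\,n^{1+3\nu}/T^2.$$

Let $\Psi_F$ be the part of $\Psi$ coming from the set $F$ of fast indices. Since $u_j\ge-1$, we have $\lambda_j\phi(u_j)\le2v_j^2/\lambda_j$, and so $\|v_F\|^2\ge n^\nu\Psi_F/(2T)$. At almost every time,
$$\dot\Psi_F=-\|v_F\|^2-\langle v_F,(Ev)_F\rangle\le-\tfrac14\|v_F\|^2+Q,$$
where $Q=\|E\|^2\sum_{j\text{ slow}}\lambda_j^2\prec\rho^2n^{1+3\nu}/T^3$. Gronwall's inequality gives $\Psi_F(T)\le e^{-n^\nu/8}\Psi(0)+TQ$. Therefore
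$$\int_T^{2T}\|v_F\|^2\le4\bigl(\Psi_F(T)+TQ\bigr)\prec\rho^2n^{1+3\nu}/T^2.$$

The velocity $v_F^0$ is negligible after time $T$. As $\nu$ is arbitrary, Cauchy–Schwarz gives $\int_T^{2T}\|v-v^0\|\prec\sqrt{\rho n/T}$. Summing over dyadic intervals up to $n^3$ proves (b). ∎

## B Persistence of the drift: proof of Lemma 2

Write $X=X_i$.

**Removing the barrier.** We use a Gaussian shift, following the idea of [19]. Let $\mu_j=n^{-c/2}j^{-1/2}$. Adding $\mu$ to $G$ raises $X(t)$ by at least $n^{-c/2-o(1)}\sigma(t)$ for $1\le t\le n^{1-\gamma}$, as one sees by keeping the terms with $\lambda_jt\le1/2$. For the step this holds up to $t_*$, because the first term has $k(\lambda_1t_*)\ge n^{-o(1)}$.

The norm of $\mu$ is polynomially small. The likelihood ratios of the shifts by $\pm\mu$ thus lie in $[1/2,2]$ outside negligible events. On any subinterval of these ranges, the three barriers $n^{-c}\sigma$, $0$ and $-n^{-c}\sigma$ therefore give the same probability up to a factor $4$ and a negligible error.

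**The middle range.** Realise $G_j=\sqrt n\,(B(j/n)-B((j-1)/n))$, so that
$$X(t)=\rho\int_0^1k(\lambda_{\lceil nx\rceil}t)\,dB(x).$$
Let $n^\gamma\le t\le n^{1-\gamma}$ and $0<\nu<\gamma$. For $x\le n^\nu/t$, assumption (H2) gives $t|\lambda_{\lceil nx\rceil}-x|\le n^{2\nu-\gamma/2+o(1)}$. Larger $x$ contribute negligibly to both $X$ and $W$.

Since $k$ is $1$-Lipschitz and $\nu$ is arbitrary, $X(t)-\rho W(t)$ has variance at most $n^{-\gamma+o(1)}\sigma(t)^2$. Both processes have polynomially bounded Lipschitz constants on this range. A union bound over a fine grid gives $\sup|X-\rho W|/\sigma\prec n^{-\gamma/2}$. Removing this error as above and applying (1), we get
$$\mathbb P(X\le0\text{ on }[S,T])=n^{o(1)}(S/T)^\kappa\qquad(n^\gamma\le S\le T\le n^{1-\gamma}).\tag{19}$$
This proves the first case of (b). For (a), intersect $[S,T]$ with the middle range. The cost is at most $n^{2\gamma\kappa}$, and $\gamma$ is arbitrary.

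**The last samples.** Take the step and any $\nu\in(0,\gamma)$. For $t\ge n^{1-\nu}$, only indices $j\le n^{2\nu}$ contribute to $X(t)$, and their weights are non-negative and non-increasing. By summation by parts, $X\le0$ at all these times if $G_1+\dots+G_m\le0$ for every $m\le n^{2\nu}$. By Sparre Andersen's theorem [11, (2.4)], that event has probability of order $n^{-\nu}$.

This event and $\{X\le0\text{ on }[n^\gamma,n^{1-\nu}]\}$ are both decreasing in $G$. Harris's inequality bounds the probability of their intersection below by the product. Apply (19) with $\nu$ in place of $\gamma$, and let $\nu\downarrow0$. Restoring the barrier gives the second case of (b). ∎

## C Exceptional samples: proof of Lemma 3

Fix an arbitrarily small $\nu\le\delta/20$. Slow indices are taken at $S$, as defined in Appendix A.

**Counting.** Let $I=\{i:R_i(S)>\zeta\sigma(S)/4\}$. Let $J'$ be the union of $\mathcal L(S)$ and the slow indices. After time $S$, the vector $v-v^0$ is supported on $J'$, apart from a term with negligible integral. Minkowski's inequality, (3) and Lemma 1(b) give
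$$\zeta\sigma(S)\sqrt{|I|}\prec\sqrt{\rho\,(|I|+|J'|)}\;\sigma(S).$$
Since $\rho/\zeta^2\le\zeta$ is polynomially small, this implies $|I|\prec\zeta|J'|$. As $\nu$ is arbitrary,
$$\sum_i\mathbb P\bigl(R_i(S)>\zeta\sigma(S)/4\bigr)\le n^{o(1)}\zeta\,\ell(S).\tag{20}$$

**Decoupling.** Fix $i$, and let $J$ be the set of slow indices other than $i$. With $G$ as in (7), put $g=\sqrt{(1-3\rho)/p}\,G_J$, extended by zero. Form $K^\circ$ by subtracting $g$ from row and column $i$ of $K$ and setting $K_{ii}^\circ=1$. Then $K^\circ$ is independent of $(G_J,G_i)$, and $E^\circ=K^\circ-\mathrm{Id}$ satisfies $\|E^\circ\|\prec\rho$.

Let $\Omega$ be the left side of (17). By (17) and (4),
$$\Omega\prec\bigl(\|g\|+|E_{ii}|\bigr)\alpha_i^\circ(\infty)+p^{-1/2}\int_0^\infty\|v_J^\circ\|.\tag{21}$$
We apply this twice. First, use $\alpha_i^\circ(\infty)\le2+\Omega$, $\|g\|\prec\rho$ and (18) to get $\Omega\prec\rho$. Thus Lemma 1(a) holds for the flow of $K^\circ$, and hence so does Lemma 1(b).

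Second, this gives
$$\int_0^\infty\|v_J^\circ\|\le S\|\lambda_J\|+\int_S^\infty\|v^\circ\|\prec n^{3\nu/2}\sqrt{n/S}.$$
Also $\|g\|+|E_{ii}|\prec n^{\nu/2}\sigma(S)$. Substituting in (21) improves the bound to $\Omega\prec n^{3\nu/2}\sigma(S)$.

Define
$$R^\circ=\sup_{t\ge S}\Bigl|\int_t^\infty\bigl(E^\circ(v^\circ-v^0)\bigr)_i\Bigr|,$$
with $R^\circ=0$ if $\|E^\circ\|>1/2$. By (4) and Lemma 1(b) for $K^\circ$,
$$|R_i(S)-R^\circ|\le2\|E\|\Omega+\int_S^\infty\bigl|\langle g+E_{ii}e_i,\,v^\circ-v^0\rangle\bigr|\prec\bigl(n^{3\nu/2}\rho+\sqrt\rho\bigr)\sigma(S).$$
This is smaller than $\zeta\sigma(S)$ by a power of $n$. So if $i$ is bad at $S$, then $R^\circ>\zeta\sigma(S)/2$, which in turn implies $R_i(S)>\zeta\sigma(S)/4$.

After time $S$, the process $X_i$ differs negligibly from its sum over slow indices. That sum is a function of $(G_J,G_i)$ and is therefore independent of $R^\circ$. Up to a negligible error, the $i$th probability in Lemma 3 is at most
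$$\mathbb P\bigl(R_i(S)>\zeta\sigma(S)/4\bigr)\;\mathbb P\bigl(X_i\le2n^{-c}\sigma\text{ on }[S',T]\bigr).$$
Lemma 2(a) bounds the second factor, and (20) bounds the sum of the first factors. ∎
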